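\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}

\begin{document}

\begin{center}
{\Large\bf Active orthogonalization with actual runs:\\[1mm] completing designs to orthogonal arrays of any fixed strength}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{3mm}

{\small\noindent{\bf Abstract}\quad The OEM algorithm makes a regression matrix orthogonal by appending rows, but those rows are usually not runs of an experiment. We ask how many actual runs are needed to complete a given design to an orthogonal array. Let the strength $t\geq2$ be fixed, let the numbers of levels be bounded, and let the number $p$ of factors be large. Allowing fractional runs gives a linear programming lower bound $N^*$ on the completed run size. We prove that the largest gap between the true minimum and $N^*$, over all designs, is $p^{t-1/2}$ up to powers of $\log p$. The gap is therefore of smaller order than the number of balance conditions. The minimum is $(1+o(1))N^*$ once $N^*$ exceeds $p^{t-1}$ by a sufficiently large power of $\log p$. For a uniformly random design with $n\geq p^{t-1}$ runs, the number of runs that must be added is $(np^{t-1})^{1/2}$ up to powers of $\log p$, with probability tending to one. The upper bounds follow from a theorem on realizing prescribed $t$-way margins exactly.}

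\vspace{2mm}
\noindent KEY WORDS: Design augmentation; Discrepancy; Integrality gap; Marginal table; Mixed-level design; Orthogonal array.

\section{INTRODUCTION}

Suppose that an experiment with $p$ factors has been carried out at $n$ level combinations. If these runs are part of an orthogonal design, the other responses can be treated as missing, and least squares can be computed by the iteration of Healy and Westmacott (1956). Xiong, Dai, and Qian (2011) removed the need for such a design. Their \emph{active orthogonalization} appends real rows to any regression matrix so that its information matrix becomes $\gamma_1I$, where $\gamma_1$ is the largest eigenvalue of the original information matrix. This is the first step of their OEM algorithm.

The appended rows are a computational device. Their entries are not factor levels and, as Example 3 of that paper points out, their interaction entries need not be products of their main effect entries. The embedding question behind the Healy--Westmacott procedure thus remains: \emph{what is the smallest orthogonal design that contains the given runs?} An orthogonal array of strength $2r$ makes all factorial effects of order at most $r$ orthogonal (Hedayat, Sloane, and Stufken 1999). So we fix a strength $t$ and study the smallest run size $N(X)$ of an orthogonal array of strength $t$ that contains a design $X$.

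If runs may be added with fractional weights, the problem is a linear program, with value $N^*(X)\leq N(X)$. Its dual is a bound of the type introduced by Delsarte (1973). Closely related fractional problems have been studied under the name of distance to $t$-wise independence (Alon, Goldreich, and Mansour 2003; O'Donnell and Zhao 2018). Passing to whole runs requires solving about $p^t$ equations exactly in nonnegative integers. Ray-Chaudhuri and Singhi (1988) proved that orthogonal arrays exist for all large admissible run sizes. Kuperberg, Lovett, and Peled (2017) gave a quantitative theory through a local limit theorem, which needs a run size that is a power, larger than one, of the number of equations. For two levels and strength two, local limit theorems are due to de Launey and Levin (2010) and, for run sizes of cubic order, Davis (2026). Arrays containing a repeated run were studied by Colbourn, Stinson, and Veitch (2018). These results do not determine $N(X)$ for a general $X$.

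We show that, for fixed $t\geq2$, bounded and possibly unequal numbers of levels, and large $p$,
\begin{equation}\label{gap}
c\,p^{t-1/2}(\log p)^{-3/2}\ \leq\ \sup_X\,\{N(X)-N^*(X)\}\ \leq\ p^{t-1/2}(\log p)^C .
\end{equation}
A finer upper bound shows that the linear program is asymptotically exact as soon as $N^*(X)$ exceeds $p^{t-1}$ by a large enough power of $\log p$. In that range the array can have far fewer runs than there are equations. By comparison, a random set of runs must have size of order at least $p^t$ before it supports even a fractional array (Austrin and H\aa stad 2011).

The upper bound has three steps. The first rounds a fractional solution. The second adds runs whose moments cancel the rounding error; its cost depends on spectral norms of the error, which can be smaller than the Euclidean norm by a factor $\sqrt p$. The third removes the remaining error exactly, one factor at a time, using small groups of runs that are shared by many factors. Reserving a structure to absorb a final error is a familiar strategy in design theory (Keevash 2014). Here the sharing keeps the reserve at about $p^{t-1}$ runs.

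Section 2 states the results. Section 3 gives three probabilistic tools. Sections 4 and 5 carry out the approximate and exact steps. Section 6 proves the lower bounds, and Section 7 is a discussion. The tools are proved in the Appendix.

\section{ACTIVE ORTHOGONALIZATION WITH ACTUAL RUNS}

Fix integers $t,q\geq2$. Factor $i$ has levels $0,\ldots,q_i-1$, where $2\leq q_i\leq q$, and $\X$ is the set of all level combinations. Throughout, $p$ is sufficiently large in terms of $t$ and $q$. Positive constants $c$ and $C$ depend only on $t$ and $q$ and may change between occurrences. Put
\[
L=\log p,\qquad k=p^{t-1}.
\]

A \emph{design} is a finite multiset of points of $\X$. A \emph{weighted design} is a function $\nu\geq0$ on $\X$, with total weight $|\nu|$. Either has \emph{strength} $t$ if all its $t$-way margins are uniform, and a design of strength $t$ is an orthogonal array. A run size is \emph{admissible} if it is divisible by the product of the numbers of levels of any $t$ factors.

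For factor $i$, choose real contrasts $\phi_{i\alpha}$, $1\leq\alpha<q_i$, that are centered and orthonormal under the uniform distribution. Let $z(x)$ be the vector of all $\phi_{i\alpha}(x_i)$. Its dimension and squared length both equal $\bar p=\sum_i(q_i-1)$. A \emph{word} $W$ is a set of letters $(i,\alpha)$ with distinct factors $i$. These factors form its \emph{support}, and $W$ \emph{ends at} the largest of them. For a vector $y\in\R^{\bar p}$, write $y_W$ for the product of its coordinates in $W$. Define $\phi_W(x)=z(x)_W$ and
\[
J_W(\nu)=\sum_x\nu(x)\phi_W(x),\qquad 1\leq|W|\leq t.
\]
Strength $t$ is equivalent to $J(\nu)=0$; see Xu and Wu (2001).

For a design $X$ with $n$ runs, linear programming duality gives
\begin{equation}\label{lp}
N^*(X):=\min\{n+|\nu|:\ J(\nu)=-J(X)\}=\max_Q\sum_{x\in X}Q(x).
\end{equation}
The maximum is over nonnegative functions $Q=1+\sum_{1\leq|W|\leq t}\hat Q_W\phi_W$ on $\X$.

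\begin{example}
Example 3 of Xiong, Dai, and Qian (2011) is the four-run design defined by $x_1x_2x_3=-1$ in the $\pm1$ coding. Three real rows make its main effects and two-factor interactions orthogonal. With actual runs this requires strength three. The function $Q=1-x_1x_2x_3$ gives $N^*\geq8$, which the full factorial attains.
\end{example}

\begin{theorem}\label{th:upper}
Let $X$ be any design and $N^*=N^*(X)$. For every admissible
\[
N\ \geq\ N^*+L^C\Big(k+\sqrt{k\min\{N^*,p^t\}}\Big),
\]
there is an orthogonal array of strength $t$ with $N$ runs that contains $X$.
\end{theorem}

\begin{theorem}\label{th:lower}
There is a design $X$ with at most $p^C$ runs for which
\[
N(X)\geq N^*(X)+c\,p^{t-1/2}L^{-3/2}.
\]
\end{theorem}

Every multiple of $(q!)^t$ is admissible, so these two theorems give (\ref{gap}).

Theorem \ref{th:upper} follows from a result on arbitrary margins. Let $J=(J_W)_{1\leq|W|\leq t}$ be any real array. Call $(N,J)$ \emph{integral} if, for each set $S$ of at most $t$ factors and each level combination $a$ on $S$,
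\begin{equation}\label{table}
\Big(\prod_{i\in S}q_i\Big)^{-1}\Big[N+\sum_{W\neq\emptyset,\ \mathrm{supp}\,W\subseteq S}J_W\phi_W(a)\Big]
\end{equation}
is an integer. For a design, (\ref{table}) counts the runs that agree with $a$, so integrality is necessary.

A \emph{flattening} of a tensor is a matrix obtained by dividing its axes into two nonempty groups. Let $\|\cdot\|_\flat$ be the largest spectral norm of a flattening, or the Euclidean norm for a vector. It is at most the Frobenius norm $\|\cdot\|_F$. Let $J^{(u)}$ be the symmetric tensor of order $u$ over $\R^{\bar p}$ that equals $J_W$ at every ordering of a word $W$ and is zero elsewhere. Define
\[
\|J\|_*=\max\big\{\|J^{(1)}\|_F,\ldots,\|J^{(t-1)}\|_F,\ \|J^{(t)}\|_\flat\big\}.
\]

\begin{theorem}\label{th:margin}
Let $\nu$ be a weighted design, possibly zero, with $\sum_x\nu(x)z(x)z(x)'\preceq vI$. If $(N,J)$ is integral and
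\[
N-|\nu|\ \geq\ L^C\Big(\|J-J(\nu)\|_*+k+\sqrt{k\min\{v,p^t\}}\Big),
\]
then some design $Y$ with $N$ runs has $J(Y)=J$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:upper}]
Let $\nu$ be optimal in (\ref{lp}). Since $X+\nu$ has strength at least two, $\sum\nu zz'\preceq N^*I$. The pair $(N-n,-J(X))$ is integral, and Theorem \ref{th:margin} applies to it.
\end{proof}

\begin{theorem}\label{th:random}
Let $X$ consist of $n\geq k$ independent uniform runs. With probability tending to one as $p\to\infty$,
\[
c\sqrt{nk}\ \leq\ N(X)-n\ \leq\ L^C\sqrt{nk}.
\]
\end{theorem}

\begin{remark}
Let $\Phi(x)=(\phi_W(x))_{|W|\leq t-1}$, including the intercept, and let $\gamma_1$ be the largest eigenvalue of $\sum_{x\in X}\Phi(x)\Phi(x)'$. Each of $n$, $k$ and $\|J(X)\|_*$ is at most $C\gamma_1$; for the last, see the first paragraph of the proof of Lemma \ref{lm:sample}. Taking $\nu=0$ in Theorem \ref{th:margin} gives the computable bound $N(X)\leq L^C\gamma_1$.
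\end{remark}

\section{ROUNDING AND GAUSSIAN DOMINATION}

An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $p^{-\omega(1)}$. All such bounds below are uniform, so polynomially many can be combined.

\begin{lemma}\label{lm:sample}
Let $(z_r,y_r)$ be independent pairs of random vectors in $\R^{\bar p}$ with squared lengths at most $\bar p$. Suppose that $\sum_r\E z_rz_r'\preceq vI$ and $\sum_r\E y_ry_r'\preceq vI$. For a word $W=W'\cup\{(j,\alpha)\}$ ending at $j$, put $H_W=\sum_r(z_r)_{W'}(y_r)_{j\alpha}$. Then w.o.p.
\[
\|H-\E H\|_*\leq L^C(\sqrt{vk}+k).
\]
\end{lemma}

\begin{definition}
For a random vector $y$, write $y\prec\sigma^2$ if $\E h(y)\leq\E h(\sigma\xi)$ for all convex $h$, where $\xi$ is standard Gaussian.
\end{definition}

Jensen's inequality and the Chernoff bound give the following rules.
\begin{description}
\item[(D1)] If $y\prec\sigma^2$, then $My\prec\|M\|^2\sigma^2$ for every matrix $M$.
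\item[(D2)] If $y_i\prec\sigma_i^2$, with any dependence, then $\sum y_i\prec(\sum\sigma_i)^2$.
\item[(D3)] If $y$ consists of independent centered blocks, each with at most $d$ bounded coordinates, then $y\prec Cd^2$.
\item[(D4)] If $y\prec\sigma^2$ and $a$ is fixed, then $|a'y|\leq L\sigma\|a\|$ w.o.p.
\end{description}

The next lemma adapts the Gaussian fixed point walk of Liu, Sah, and Sawhney (2022).

\begin{lemma}\label{lm:round}
For $e=1,\ldots,n$, where $n\leq p^{t+1}$, let $\pi_e$ be a probability vector on a set of at most $C$ options. Let option $o$ carry a vector $\psi_e(o)$ with $\|\psi_e(o)\|^2\leq m$. There are random real vectors $\zeta_e$, each summing to one, such that
\[
(\zeta_e-\pi_e)_e\prec CL^2,\qquad \sum_{e,o}[\zeta_e(o)-\pi_e(o)]\psi_e(o)\prec CL^2m,
\]
and w.o.p. every $\zeta_e$ is the indicator of a single option.
\end{lemma}

The last tool compares adaptive choices with independent ones. It uses the replacement method for multilinear forms; see Kwapie\'n and Woyczy\'nski (1992).

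\begin{lemma}\label{lm:compare}
For $e\leq p^{t+1}$ and $i\leq p$, let $\eta_{ei}$ be a random vector with zero sum, indexed by at most $C$ options. Suppose that $\eta_i=(\eta_{ei})_e\prec K$ conditionally on $\eta_1,\ldots,\eta_{i-1}$, where $K\geq1$. Let the $\eta^\circ_{ei}$ be the centered indicators of independent uniform options. If $F$ is a matrix-valued polynomial of degree at most $2t$ that is affine in each $\eta_i$, then for $\rho=L^2$,
\[
(\E\|F(\eta)\|^\rho)^{1/\rho}\leq(CKL^2)^t\,(\E\|F(\eta^\circ)\|^\rho)^{1/\rho}.
\]
\end{lemma}

\section{APPROXIMATE ORTHOGONALIZATION}

We first construct a random run with prescribed moments. Let $\xi\in\R^{\bar p}$ be standard Gaussian. For an array $T=(T_W)_{1\leq|W|\leq t}$, define
\[
V=\xi+f,\qquad f_{j\alpha}=\sum_{W'}T_{W'\cup\{(j,\alpha)\}}\,\xi_{W'},
\]
where $W'$ ranges over the words of length $0,\ldots,t-1$ in the factors before $j$. Let $V_j$ and $\phi_j$ be the blocks belonging to factor $j$. Given $\xi$, draw the levels independently with
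\begin{equation}\label{run}
\Pr(x_j=a\mid\xi)=q_j^{-1}\big[1+L^{-2}\phi_j(a)'V_j\,1\{\|V_j\|\leq L^2/q\}\big].
\end{equation}

\begin{lemma}\label{lm:moment}
There is a constant $C_1\geq t$ such that, if $\|J\|_*\leq\delta$ and $n\geq L^{2C_1}\delta$, then $T$ can be chosen with the following properties.
\begin{enumerate}
\item[(i)] $\E\phi_W(x)=J_W/n+O(e^{-cL^2})$ for $1\leq|W|\leq t$.
\item[(ii)] $\|\E\Phi(x)\Phi(x)'\|\leq C$.
\item[(iii)] $\|\E ff'\|\leq\tau^2$, where $\tau=L^{C_1}\delta/n$.
\item[(iv)] The restriction of $T$ to the first $j$ factors depends only on $n$ and that restriction of $J$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\|T\|_\flat=\max_u\|T^{(u)}\|_\flat$. The coefficient tensor $A^{(u)}$ of the part of $f$ of degree $u-1$ is $T^{(u)}/(u-1)!$, restricted to entries whose last factor is the largest. By the first paragraph of the proof of Lemma \ref{lm:sample}, $\|A^{(u)}\|_\flat\leq(CL)^t\|T\|_\flat$.

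Let $\kappa^{(r)}$ be the $r$th cumulant tensor of $V$, for $2\leq r\leq2t$. Each $\xi_{W'}$ is a Wick product. By the diagram formula (Peccati and Taqqu 2011), $\kappa^{(r)}$ is a bounded sum of contractions over connected loopless multigraphs on $r$ vertices. Each vertex carries the identity matrix or some $A^{(u)}$ with $u\geq2$, and has exactly one free index.

We claim that the $\flat$-norm of such a contraction is at most the product of the $\flat$-norms at its vertices. The argument follows an idea of Mingo and Speicher (2012). A flattening divides the vertices into inputs and outputs. List the inputs by decreasing distance from the set of outputs, and then the outputs by increasing distance from the set of inputs. Direct all edges forward. Each input has a later neighbor and each output an earlier one. Counting its free index, every vertex thus has both an incoming and an outgoing index. The flattening is then a product of flattenings of the vertex tensors, each tensored with an identity. This proves the claim.

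Now restrict the cumulants to words, which costs a constant factor in norm. The term of degree zero in $T$ vanishes, and the linear term is $T$. Hence the cumulants on words of length at most $t$ equal $T+\mathcal R(T)$, where $\mathcal R$ is a bounded sum of multilinear maps of degree at least two and norm at most $L^C$. For any array $\kappa$ with $\|\kappa\|_\flat$ below a suitable negative power of $L$, the map $T\mapsto\kappa-\mathcal R(T)$ is a contraction on the ball of radius $2\|\kappa\|_\flat$. Iterating from zero gives a fixed point. The iteration commutes with restriction to the first $j$ factors.

Put $M_W=L^{2|W|}J_W/n$ and $\epsilon=L^{2t}\delta/n$. Take the cumulants that correspond to the moments $M$:
\[
\kappa_W=\sum_{\pi}(-1)^{|\pi|-1}(|\pi|-1)!\prod_{R\in\pi}M_R,
\]
where $\pi$ ranges over the partitions of $W$. A term with two or more blocks involves only orders below $t$, so it has Frobenius norm at most $C\epsilon^2$. Thus $\|\kappa\|_*\leq C\epsilon$. For large $C_1$ the fixed point exists, $\E V_W=M_W$, and (iv) holds. Orthogonality of the $\xi_{W'}$ gives (iii). Gaussian hypercontractivity then gives
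\begin{equation}\label{ftail}
\Pr\big(\max|f_{j\alpha}|>L^t\tau\big)\leq e^{-cL^2},\qquad L^t\tau\leq1.
\end{equation}
The truncation in (\ref{run}) therefore changes moments of bounded order by $O(e^{-cL^2})$, which proves (i).

For (ii), expand the matrix $(\E V_WV_{W'})_{|W|,|W'|<t}$ in cumulants. A block meeting both $W$ and $W'$ contributes a flattening of some $\kappa^{(r)}$, of norm at most $C$. A block on one side is a word of length below $t$, and contributes a vector of Euclidean norm at most $C\epsilon$. Spectral norms multiply under tensor products, so the matrix has norm at most $C$. The same holds with $\bar z=\E[z(x)\mid\xi]$ in place of $V$. The factor blocks of $z(x)-\bar z$ are bounded, and are independent and centered given $\xi$. Consequently
\[
\E\Big(\sum_W\theta_W\phi_W(x)\Big)^2\leq C\sum_R\E\Big(\sum_{W\supseteq R}\theta_W\bar z_{W\setminus R}\Big)^2\leq C\|\theta\|^2.\qedhere
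\]
\end{proof}

Sampling from (\ref{run}) always leaves an error. We can, however, make that error a martingale in the order of the factors. For an array $g$, let $g_j$ be its part on the words ending at $j$.

\begin{definition}
A random array $g$ is an \emph{$A$-noise} if there is a filtration $(\F_j)$ such that $g_j$ is $\F_j$-measurable and, on an event in $\F_{j-1}$ that holds w.o.p., $g_j\prec L^Ak$ conditionally on $\F_{j-1}$.
\end{definition}

\begin{proposition}\label{pr:approx}
If $\|J\|_*\leq\delta$, there is a random design $Y$ such that $J(Y)-J$ is a $C$-noise. Its run size is determined by $\delta$ and is at most $L^C(\delta+k)$.
\end{proposition}

\begin{proof}
Let $\delta_0=L^{C_2}k$, with $C_2$ large. If $\delta>\delta_0$, draw $\lceil L^{2C_1}\delta\rceil$ independent runs from Lemma \ref{lm:moment}. By Lemma \ref{lm:sample}, some outcome leaves a residual target of norm at most $\delta/2$. Fix it and repeat. After at most $L^C\delta$ runs the residual target $J^0$ has $\|J^0\|_*\leq\delta_0$.

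Next take $H=\lceil L^{3/2}\rceil$ groups of $n=\lceil L^{C_3}k\rceil$ runs, with $C_3$ large, and put $\delta_h=2^{-h}\delta_0$. Group $h=0,\ldots,H-1$ is drawn from Lemma \ref{lm:moment} with target $J^h$, using its own independent randomness. If the restriction of $J^h$ to the first $j$ factors has norm above $\delta_h$, use $f_j=0$ instead. Let $\F_j$ record the Gaussians and levels of the first $j$ factors in all groups. For $W=W'\cup\{(j,\alpha)\}$ ending at $j$, define
\[
\Pi^h_W=\sum_{x\in\text{group }h}\phi_{W'}(x)\,\E[\phi_{j\alpha}(x_j)\mid\F_{j-1}],\qquad J^{h+1}=J^h-\Pi^h .
\]
By (iv) and induction on $h$, the part $J^h_j$ is $\F_{j-1}$-measurable.

Condition on all of the earlier groups, and suppose that $\|J^h\|_*\leq\delta_h$. The runs of group $h$ are then independent, and $\|\E\Pi^h-J^h\|_*\leq e^{-cL^2}$. Outside the event in (\ref{ftail}), the conditional mean in $\Pi^h_W$ is $L^{-2}f_{j\alpha}+O(e^{-cL^2})$. Apply Lemma \ref{lm:sample} with $v=Cn$ and $y=f/(L^t\tau)$, setting $y=0$ on that event. It gives, w.o.p.,
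\[
\|J^{h+1}\|_*\leq L^C\frac{\delta_h}{n}\big(\sqrt{nk}+k\big)+e^{-cL^2}\leq\delta_{h+1}.
\]
Thus $\|J^H\|_*\leq\delta_H=p^{-\omega(1)}$ w.o.p.

A last group of $n$ runs removes $J^H$. At factor $j$, let $M$ be its model matrix for the words of length below $t$ in the earlier factors. Draw the new levels independently, giving the column of $\phi_{j\alpha}$ the conditional mean
\[
M(M'M)^{-1}\big(J^H_{W'\cup\{(j,\alpha)\}}\big)_{W'}.
\]
Use uniform levels instead if $M'M\succeq nI/2$ fails or an entry of $J^H_j$ exceeds $\delta_H$ in absolute value. These means are $p^{-\omega(1)}$, so the group is within $p^{-\omega(1)}$ of a uniform design in total variation. By the matrix Chernoff inequality (Tropp 2012), $nI/2\preceq M'M\preceq2nI$ at all $j$ w.o.p.

Unless a fallback rule has been used by factor $j$, which is known at time $j-1$, the conditional means now add up to $J^0_j$ exactly. The error at factor $j$ then has entries
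\[
\sum_x\phi_{W'}(x)\big\{\phi_{j\alpha}(x_j)-\E[\phi_{j\alpha}(x_j)\mid\F_{j-1}]\big\},
\]
summed over the $H+1$ groups. The terms in braces are conditionally independent across runs. By (ii) and the matrix Chernoff inequality, the matrix $(\phi_{W'}(x))$ has squared norm at most $CHn$ w.o.p. Rules (D1) and (D3) finish the proof.
\end{proof}

\section{ACHIEVING EXACT ORTHOGONALITY}

\begin{proposition}\label{pr:exact}
For each constant $A$ there are a constant $A'$ and an integer $n_0\leq L^{A'}k$ with the following property for large $p$. If $g$ is an $A$-noise and $(n_0,-g)$ is always integral, then w.o.p. some design $Z$ with $n_0$ runs has $J(Z)=-g$.
\end{proposition}

We build $Z$ one factor at a time. Its runs are divided in advance into cells of bounded size.

\subsection{CELLS}

Put $\ell=(q!)^t$. A \emph{cell of order} $u$, where $0\leq u<t$, has runs indexed by the grid $\{1,\ldots,\ell\}^u$. Each factor has a label in the cell, which determines its permitted columns, called \emph{options}.
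\begin{itemize}
\item Label $0$ permits the constant columns.
\item Label $b\in\{1,\ldots,u\}$ permits the balanced columns that depend only on coordinate $b$.
\item Label $*$ permits the columns that are balanced on every axis-parallel line.
\end{itemize}
Balanced means that all levels occur equally often. When $u=0$, label $*$ permits every level. A \emph{blank} cell has order one and no factor labeled $1$. A set $S$ of $u$ factors is a \emph{transversal} if it carries each of the labels $1,\ldots,u$.

For a level combination $a$ on a set of factors, with all $a_i\neq0$, the \emph{basic move} $\beta_a$ is the table $\bigotimes_i(\mathbf e_{a_i}-\mathbf e_0)$. Every table $\Theta$ with zero sums along all axes equals $\sum_a\Theta(a)\beta_a$.

Suppose that the columns before $j$ have been chosen. Let $\psi_e(o)$ be the contribution of cell $e$ to the words ending at $j$ when it uses option $o$. Each option set is invariant under permutations of the levels, so $\sum_o\psi_e(o)=0$.

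\begin{lemma}\label{lm:cell}
Let factor $j$ have label $*$, and let $S\subseteq\{1,\ldots,j-1\}$ with $|S|<t$.
\begin{enumerate}
\item[(i)] If $S$ has no label $*$ and misses one of the labels $1,\ldots,u$, every option contributes zero on the support $S\cup\{j\}$.
\item[(ii)] If $S$ is a transversal, then for any options on $S$ and any basic move on $S\cup\{j\}$, two options at $j$ give tables that differ by that move.
\item[(iii)] If all options are independent and uniform, $\E\psi\psi'$ is diagonal. Its entries on the support $S\cup\{j\}$ are at least $c$ if $S$ is a transversal, or if the cell is blank and $S$ contains a label $*$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), sum along the missing coordinate.

For (ii), divide each level class on each axis into pieces of size $q_j$. On each product of pieces, let column $j$ be the sum of the positions plus a shift, modulo $q_j$. This is an option for any shifts. On each axis choose one point of level $0$ and one of level $a_i$. The resulting $2^u$ corners lie in different products of pieces. Choose the shifts so that a corner gets level $0$ if its sign in $\bigotimes_{i\in S}(\mathbf e_{a_i}-\mathbf e_0)$ is positive, and level $a_j$ otherwise. Exchanging $0$ and $a_j$ at the corners preserves balance on lines and adds $\beta_a$.

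For (iii), let $\pi$ be a uniform permutation of the levels of factor $i$. Then $\E\phi_{i\alpha}(\pi a)=0$, and $\E\phi_i(\pi a)\phi_i(\pi a')'$ is a multiple of the identity. Hence $\E\psi\psi'$ is diagonal, with entries that depend only on the support. There are boundedly many configurations on a support, so it suffices to find one with a nonzero contribution. For a transversal use (ii). In a blank cell, give the starred factors of $S\cup\{j\}$, of which there are at least two, a uniform table plus one basic move.
\end{proof}

\subsection{CLASSES AND FAMILIES}

Partition the factors dyadically. A \emph{block} $B$ is the right half of a dyadic interval, cut off at $p$ and nonempty, and $B^-$ is the corresponding left half. As $B$ ranges over the blocks containing $j$, the sets $B^-$ partition $\{1,\ldots,j-1\}$.

Consider a word ending at $j$, with support $S\cup\{j\}$. It belongs to \emph{class} $(B,u)$ if $j\in B$, $\max S\in B^-$ and $|S|=u$. The words with $S=\emptyset$ form the \emph{root class}, for which we set $B=\{1,\ldots,p\}$ and $u=0$. Order the classes with the root first, then by $B^-$ from left to right, and then by increasing $u$. Put
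\[
D=p^{t-2}|B^-|,\qquad d=p^{u-1}|B^-|,
\]
with $D=k$ and $d=1$ for the root. We use two properties of this order.
\begin{itemize}
\item A class and all later classes together contain at most $CD$ words.
\item Replacing $S$ by a proper subset leads to an earlier class.
\end{itemize}

Let $\Lambda=\lceil L^{t+4}\rceil$, $n_1=\lceil L^{A_1}D\rceil$ and $n_2=\lceil L^{A_2}D\rceil$. Here $A_1$ is large in terms of $A$, and $A_2$ is large in terms of $A_1$. Each pair $(B,u)$ receives the following families of cells, which serve all $j\in B$. In all of them the factors in $B$ have label $*$, and unspecified labels are $0$.

\begin{description}
\item[Scale families.] For each $h=0,\ldots,\lceil\log_2p\rceil$, take $n_1$ cells of order $u$. Label the factors before $B$ independently. Each label $1,\ldots,u-1$ has probability $\theta_h=\max\{2^{-h},1/p\}/t$. For factors in $B^-$, label $u$ has probability $\theta_h'=\max\{2^{-h},1/|B^-|\}/t$. Put $w_h=\theta_h^{u-1}\theta_h'$, and $w_h=1$ for the root.
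\item[Unit family.] For each set $S$ of the class, take $\Lambda$ cells of order $u$ in which $S$ is labeled $1,\ldots,u$ in increasing order.
\item[Cleaning family.] Take $n_2$ blank cells. Except at the root, also take $n_2$ cells of each order $u'$ with $u<u'<t$, labeled as in a scale family of $(B,u')$ with $h=0$.
\end{description}

The sum of $D$ over all blocks is at most $CkL$. The total run size $n_0$ is therefore at most $L^{A'}k$. By Lemma \ref{lm:cell}(i), at a factor $j\in B$ no family affects an earlier class, and the cleaning family does not affect its own class. Within its class, a scale or unit cell affects only its transversals.

A set $S$ of the class is a transversal of a scale cell with probability between $w_h$ and $u!\,w_h$, and $w_hD\geq c$. By Chernoff bounds we may fix all labels so that the following hold.
\begin{itemize}
\item Each such $S$ is a transversal of between $cn_1w_h$ and $Cn_1w_h$ cells of family $h$. The same holds, with $n_2$, for the nonblank cleaning cells of each order.
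\item On its own class, each cell of family $h$ has $\|\psi_e(o)\|^2\leq m_h:=L^{2t}w_hd$.
\end{itemize}
For the second statement, note that w.o.p. no label is used more than $tL^2\theta_hp$ times, or $tL^2\theta_h'|B^-|$ times for label $u$. Also $w_0\geq c$, $w_{h-1}\leq2^tw_h$, and the last family has $m_h\leq L^{2t}$.

\subsection{CHOOSING ONE COLUMN}

Fix $j$ and condition on the past, meaning $\F_{j-1}$ and the earlier columns of $Z$. For a family and a set $\W$ of words ending at $j$, restrict the $\psi_e(o)$ to $\W$ and put
\[
G=\sum_e|O_e|^{-1}\sum_{o\in O_e}\psi_e(o)\psi_e(o)',
\]
where $O_e$ is the option set at $j$. This matrix is determined by the past. We proceed only if the bound on $g_j$ holds and, for every class at $j$,
\begin{equation}\label{frames}
\begin{array}{ll}
G\succeq cn_1w_hI&\text{for scale family $h$, on the class},\\
G\preceq Cn_1I&\text{for each scale or unit family, on the later words},\\
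G\succeq cn_2I&\text{for the cleaning family, on the later words}.
\end{array}
\end{equation}
Section 5.4 shows that this happens w.o.p.

Each cell starts with the uniform vector $\zeta_e$ on its options. Let $\eta_{ej}$ be $\zeta_e$ minus that uniform vector. The current residual is
\[
r=g_j+\sum_{e,o}\zeta_e(o)\psi_e(o).
\]
We must turn every $\zeta_e$ into an indicator and end with $r=0$.

The main operation is to \emph{steer} a family on $\W$. Set
\[
\pi_e(o)=|O_e|^{-1}\big[1-\psi_e(o)'G^{-1}r_\W\big],
\]
which cancels $r_\W$ exactly, and then round by Lemma \ref{lm:round}. Suppose that $\|\psi_e(o)\|^2\leq m$ on $\W$, $G\succeq\lambda I$, and $r_\W\prec\sigma^2$, where
\begin{equation}\label{steer}
\sigma^2\leq\lambda,\qquad L^2m\sigma^2\leq\lambda^2 .
\end{equation}
By (D4), all $\pi_e$ are probability vectors w.o.p. The linear map from $r_\W$ to the centered $\pi_e$ has squared norm at most $1/\lambda$. Thus the family has $(\eta_{ej})_e\prec CL^2$. The new $r_\W$ is just the rounding error, so it is $\prec CL^2m$ conditionally on everything that preceded the rounding.

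\medskip
\noindent\emph{Step 1: preparation.} Round all cells with $j\notin B$ from the uniform vector. For each unit cell with $j\in B$, choose two options by two successive applications of Lemma \ref{lm:round}, and set $\zeta_e$ to the average of their indicators. If the first table on $S\cup\{j\}$ minus the second is a basic move $\beta_a$, the cell is \emph{held} for $(S,a)$. Round the other such cells by one more application.

By Lemma \ref{lm:cell}(ii) and two uses of (D4), the number $n_{S,a}$ of cells held for each $(S,a)$ is at least $c\Lambda$ w.o.p., since the deviations are $O(L^2\sqrt\Lambda)$. With $A_0=\max\{A,2t+2\}+1$, we now have $r\prec L^{A_0}k$.

We treat the classes in order and maintain the following statement: \emph{on entering a class, $r$ vanishes on the earlier classes and is $\prec L^{A_0}D$ on the rest.}

\medskip
\noindent\emph{Step 2: reduction.} Steer the scale families $h=0,1,\ldots$ on the current class. Before family $h$, the residual there is $\prec CL^{A_0}w_hD$. For $h=0$ this is the maintained statement, and for $h>0$ it follows from the bound $CL^2m_{h-1}$. With $m=m_h$ and $\lambda=cn_1w_h$, condition (\ref{steer}) holds for large $A_1$. After the last family, the residual on the class is $\prec CL^{2t+2}$, even conditionally on Step 1. Its entries are at most $CL^{t+2}$ w.o.p.

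\medskip
\noindent\emph{Step 3: exact cancellation.} For a set $S$ of the class, the residual on the support $S\cup\{j\}$ corresponds, as in (\ref{table}), to a table $\Theta_S$ with zero sums along all axes. Settling a held cell adds $s_e\beta_a/2$, with $s_e=\pm1$. We therefore need
\begin{equation}\label{signs}
\sum_{e\text{ held for }(S,a)}s_e=-2\Theta_S(a).
\end{equation}
The right side is smaller in absolute value than $n_{S,a}$ w.o.p.

It also has the right parity. To see this, take all these $s_e=1$ and finish the column arbitrarily; the other unsettled cells do not affect the support $S\cup\{j\}$ or its subsets. Subtract the table (\ref{table}) of $(n_0,-g)$ from the resulting table of $Z$ on $S\cup\{j\}$. The difference has integer entries. Its proper margins vanish, because the totals agree and all smaller supports belong to earlier columns or earlier classes. So it equals $\Theta_S+\sum_an_{S,a}\beta_a/2$, and $2\Theta_S(a)+n_{S,a}$ is an even integer.

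Choose the signs uniformly subject to (\ref{signs}), independently for different $(S,a)$. Their means $-2\Theta_S(a)/n_{S,a}$ are a linear image of the residual, under a map of bounded norm determined by Step 1. Their deviations from these means form independent blocks of size at most $\Lambda$. By (D1)--(D3), both this change in $\eta$ and the final $\eta$ of the unit family are $\prec K$, where
\[
K=C\Lambda^2 .
\]
The residual on the class is now zero.

\medskip
\noindent\emph{Step 4: cleaning.} Steps 2 and 3 have disturbed the later words. By (D1) and the second line of (\ref{frames}), each of the $O(L)$ families has added a vector that is $\prec CKn_1$. Thus $r\prec CL^2Kn_1$ on the later words. Steer the cleaning family on those words. We have $\lambda=cn_2$, and $m$ is at most $C$ times the number of later words, so (\ref{steer}) holds for large $A_2$. The new residual is $\prec CL^2m$. Since $m$ is at most $C$ times the value of $D$ for the next class, the maintained statement is restored.

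\medskip
After the last class, all cells are settled and $r=0$.

\subsection{COMPLETION OF THE PROOFS}

\begin{proof}[Proof of Proposition \ref{pr:exact}]
We first define the process on the exceptional events, so that the domination bounds hold without conditioning on success. If a condition required at the start of a column fails, stop. Within a column, if some $\pi_e$ is not a probability vector, or (\ref{signs}) cannot be met, keep the linear means and omit that rounding. If a rounding returns a fractional vector, keep it. If Step 1 fails to supply the held cells, omit Step 3. In each of these cases finish the column, ignoring the classes already treated, and then stop. After stopping, put $\eta=0$ in all remaining columns.

An omitted rounding has error zero, which satisfies every domination bound. Hence, for every family and every factor $i$, $(\eta_{ei})_e\prec K$ conditionally on the past. The value of $K$ does not depend on $A_1$ or $A_2$.

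Consider a matrix $G$ in (\ref{frames}). Each entry of the summand for cell $e$ depends on the options of at most $2t-2$ earlier factors. Thus $G$ extends to a polynomial $G(\eta)$ of degree at most $2t$ that is affine in each $\eta_i$. Under independent uniform options it is a sum of independent positive semidefinite matrices of norm at most $m$, with mean $G^\circ$, say. The matrix Bernstein inequality (Tropp 2012), Lemma \ref{lm:compare} and Markov's inequality give, w.o.p.,
\[
\|G(\eta)-G^\circ\|\leq(KL)^C\big(\sqrt{m\|G^\circ\|}+m\big).
\]
By Lemma \ref{lm:cell}(iii), $G^\circ$ is diagonal. In the first line of (\ref{frames}) its entries have order $n_1w_h$, and $m\leq L^{2t}w_hD$. In the second they are at most $Cn_1$, and $m\leq CD$. In the third they have order $n_2$, and $m\leq CD$. Indeed, a later word either has $S\cap B\neq\emptyset$ and is covered by the blank cells, or lies in a class $(B,u')$ with $u'>u$. For large $A_1$ and $A_2$, all of (\ref{frames}) therefore holds w.o.p.

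Each of the other failures was shown to have probability $p^{-\omega(1)}$ of being the first. So w.o.p. all columns are completed, and $J(Z)=-g$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:margin}]
There is a design $Y_1$ with
\begin{equation}\label{first}
\big||Y_1|-|\nu|\big|+\|J(Y_1)-J(\nu)\|_*\leq L^C\Big(k+\sqrt{k\min\{v,p^t\}}\Big).
\end{equation}
If $v\leq p^t$, round the weights up or down independently and without bias. Lemma \ref{lm:sample} applies, and the run size has variance at most $|\nu|\leq v$. If $v>p^t$, use Carath\'eodory's theorem to move $\nu$ onto $Cp^t$ points without changing $|\nu|$ or $J(\nu)$. Round by Lemma \ref{lm:round} with the vectors $(\phi_W(x))_{|W|\leq t}$. The error is $\prec CL^2p^t$. A standard Gaussian array has expected $*$-norm at most $C\sqrt k$, because each flattening has at most $Ck$ rows and columns and there are at most $Ck$ shorter words. This gives (\ref{first}).

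Put $\Delta=N-|\nu|$. Choose $C_0$ so that Propositions \ref{pr:approx} and \ref{pr:exact} together use at most $L^{C_0}(\delta+k)$ runs, and let $\delta=\Delta/(8L^{C_0})$. If the exponent in the theorem is large, then $k$, $\|J-J(\nu)\|_*$ and the right side of (\ref{first}) are each at most $\delta/3$. The two propositions then use a known number of runs, at most $\Delta/4$.

Bring the total to exactly $N$ with a design $Y_2$ of at most $2\Delta$ independent uniform runs. By Lemma \ref{lm:sample}, some outcome has $\|J(Y_2)\|_*\leq\delta/3$. Apply Proposition \ref{pr:approx} to $J-J(Y_1)-J(Y_2)$, and let $g$ be its error. The pair $(n_0,-g)$ is $(N,J)$ minus the pair of a design, so it is integral. Proposition \ref{pr:exact} supplies the remaining runs.
\end{proof}

\section{LOWER BOUNDS}

For Theorem \ref{th:lower}, we force the added runs to lie near a set of about $p^t$ points whose weights can be read from the $t$-way margins. The forcing is a simple form of linearity testing (Blum, Luby, and Rubinfeld 1993). In this section $\bar F$ is the mean of a function $F$ over $\X$.

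\begin{proof}[Proof of Theorem \ref{th:lower}]
Choose $s=2^m$ with $2ts\leq p<4ts$. Form $t$ groups of factors. Group $b$ consists of $x_b(u)$ and $y_b(u)$ for $0\leq u<s$. Treating levels as integers, define
\[
Q(x)=\sum_{b=1}^t\Big[x_b(0)^2+\sum_{i<m}2^{-i}\sum_{2^i<u<2^{i+1}}\big(x_b(u)+x_b(u-2^i)+x_b(2^i)-2y_b(u)\big)^2\Big].
\]
This is a combination of bounded functions of at most two factors, with total weight $O(m)$.

Identify $u$ with its binary digits. For $a=(a_1,\ldots,a_t)\in(\{0,1\}^m)^t$, there is a run $x^a$ with $x_b(u)=a_b\cdot u\bmod2$ and $Q(x^a)=0$. For any run $x$, let $a(x)$ be given by the parities of the $x_b(2^i)$. Let $d(x)$ count the pairs $(b,u)$ with $x_b(u)\not\equiv a_b(x)\cdot u\pmod2$. Then
\begin{equation}\label{test}
d(x)/s\leq Q(x).
\end{equation}
Indeed, if $u\neq0$ is counted, deleting its leading digits one at a time meets a nonzero square in $Q$. A given square at level $i$ is met by a fraction $2^{-i-1}$ of all $u$.

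Put $M=s^t$, and let $\nu$ give weights $\nu(a)\in[0,1]$, to be chosen, to the runs $x^a$.

\medskip
\noindent\emph{The design.} Consider the indicators $1\{x_S=l\}$, where $|S|\leq t$ and all levels in $l$ are nonzero. They span the functions of at most $t$ factors. Evaluated at the points that equal $l$ on $S$ and zero elsewhere, they form a unitriangular matrix. Round their sums under $\nu$ to integers and invert this matrix by inclusion and exclusion. The result is an integer-valued signed design $Y_0$ of polynomial size whose $t$-way margins are within $O(1)$ of those of $\nu$.

By hypercontractivity (O'Donnell 2014, Chapter 10), every function allowed in (\ref{lp}) has $L^2$ norm at most $C$, and hence maximum at most $Cp^{t/2}$. Theorem \ref{th:upper} thus gives an orthogonal array $\mathcal A$ of polynomial size containing the positive part of $Y_0$. Let $X=\mathcal A-Y_0$, and let $n$ be its run size. The entries of $J(X)+J(\nu)$ are $O(1)$, so (\ref{lp}) and the Cauchy--Schwarz inequality give
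\begin{equation}\label{lpup}
N^*(X)\leq n+|\nu|+Cp^{t/2}.
\end{equation}

\noindent\emph{Consequences of a small completion.} Suppose that a design $Y$ completes $X$ and that $\Delta=|Y|-|\nu|\leq\Delta_0$, where $\Delta_0=c_0M s^{-1/2}m^{-3/2}$. For every bounded function $F$ of at most $t$ factors,
\begin{equation}\label{match}
\sum_{x\in Y}F(x)=\sum_a\nu(a)F(x^a)+\Delta\bar F+O(1).
\end{equation}
Apply this to the terms of $Q$. Since $Q\geq0$ and $c\leq\bar Q\leq Cm$, we obtain $|\Delta|\leq\Delta_0$ and, by (\ref{test}), $\sum_{x\in Y}d(x)/s\leq Cm\Delta_0$.

Let $F(x)$ be the tensor with entries $\prod_b(-1)^{x_b(u_b)}$. Use the inner product that averages over $(u_1,\ldots,u_t)$. The tensors $\chi_a=F(x^a)$ are an orthonormal basis, which identifies this space with $\R^M$. Let $\mathcal K$ be the convex hull of zero and the vectors
\[
(s/d(x))\,[F(x)-\chi_{a(x)}],\qquad x\in\X,\ d(x)\geq1.
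\]
Let $n(a)$ count the runs of $Y$ with $a(x)=a$, and let $\mathcal B$ be the unit ball. Applying (\ref{match}) to each entry of $F$ shows that
\[
(\nu(a)-n(a))_a\in\mathcal D:=Cm\Delta_0\,\mathcal K+[-\Delta_0,\Delta_0]\bar F+C\mathcal B .
\]
The convex set $\mathcal D$ does not depend on $\nu$.

\medskip
\noindent\emph{A volume bound.} For a given value $d$ of $d(x)$, there are at most $M(ts)^d\leq e^{Cdm}$ generators of $\mathcal K$, each of norm at most $2\sqrt{s/d}$. A union bound shows that the Gaussian width $w(\mathcal K)=\E\sup_{y\in\mathcal K}\xi'y$ is at most $C\sqrt{sm}$. Hence $w(\mathcal D)\leq Cc_0M+C\sqrt M$. Urysohn's inequality (Pisier 1989) gives
\[
\mathrm{vol}(\mathcal D)^{1/M}\leq Cw(\mathcal D)/M<1
\]
for small $c_0$. So some $\nu\in[0,1]^M$ lies outside $\mathcal D+\mathbb Z^M$. For this $\nu$, every completion has $\Delta>\Delta_0$. With (\ref{lpup}),
\[
N(X)-N^*(X)\geq\Delta_0-Cp^{t/2}\geq c\,p^{t-1/2}L^{-3/2}.\qedhere
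\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:random}]
Lemma \ref{lm:sample} gives $\|J(X)\|_*\leq L^C\sqrt{nk}$ w.o.p. Theorem \ref{th:margin} with $\nu=0$ gives the upper bound.

For the lower bound, let $\mathcal H(x,x')=\sum_{|W|=t}\phi_W(x)\phi_W(x')$ and $P(x)=\sum_{x'\in X}\mathcal H(x,x')$. The number $d$ of words of length $t$ has order $p^t$, and $\mathcal H(x,x)=d$. Thus $\sum_{|W|=t}J_W(X)^2$ has mean $nd$ and variance $2n(n-1)d$. It exceeds $nd/2$ with probability tending to one.

For fixed $x$, hypercontractivity bounds the $L^\rho$ norm of $\mathcal H(x,\cdot)$ by $C\rho^{t/2}\sqrt d$ for all $\rho\geq2$. For $n\geq p$ independent copies of a centered variable $U$, the $L^p$ norm of the sum is at most $C\sup_{2\leq\rho\leq p}(p/\rho)(n/p)^{1/\rho}\|U\|_\rho$ (Lata\l a 1997, after symmetrization). So the $L^p$ norm of $P(x)$ is at most $C\sqrt d(\sqrt{np}+p^{t/2})\leq C\sqrt{dnp}$. Markov's inequality and a union bound over $\X$ give $\max|P|\leq C\sqrt{dnp}$ with probability tending to one.

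Every completion $Y$ satisfies $\sum_{x\in Y}P(x)=-\sum_{|W|=t}J_W(X)^2$. Hence $|Y|\geq c\sqrt{nd/p}\geq c\sqrt{nk}$.
\end{proof}

\section{DISCUSSION}

With real rows, the information needed for active orthogonalization is measured by an eigenvalue. With actual runs, at fixed strength and bounded numbers of levels, it is measured by the linear program (\ref{lp}). The worst-case error of that program is $p^{t-1/2}$ up to logarithmic factors. The Healy--Westmacott and OEM iterations can then be run with a complete design whose missing responses could actually be observed.

The results are asymptotic. The constants and powers of $\log p$ are large, and we make no claim about practical run sizes or computing time. Theorem \ref{th:lower} shows that the largest error term in Theorem \ref{th:upper} has the right order. It does not show that the smaller term $\sqrt{kN^*}$ is sharp when $N^*<p^t$. Nor do we determine $N(X)/N^*(X)$ when $N^*$ is much smaller than $p^{t-1}$, a range that includes the classical problem of the smallest orthogonal array.

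\section*{APPENDIX: PROOFS OF LEMMAS \ref{lm:sample}--\ref{lm:compare}}

\begin{proof}[Proof of Lemma \ref{lm:sample}]
Let $i$ and $j$ be the factors on two given axes of a tensor. Multiplying its entries by $1\{i\neq j\}$ increases the norm of a flattening by a factor of at most $2$, and multiplying by $1\{i<j\}$ by a factor of at most $CL$. If the axes are on the same side, these operations only set rows or columns to zero. Otherwise, $1\{i=j\}$ retains a block diagonal part, and $1\{i<j\}$ is a sum over the dyadic levels of masks that retain blocks with disjoint rows and columns.

It therefore suffices to bound the centered sums of $z_r^{\otimes(u-1)}\otimes y_r$. For $u=t$, a flattening of a summand has the form $a_rb_r'$. If $a_r$ is a tensor product of $h$ vectors, the first of which is $w$, then $a_ra_r'\preceq\bar p^{\,h-1}ww'\otimes I$. Consequently
\[
\Big\|\sum_r\E\|b_r\|^2a_ra_r'\Big\|\leq v\bar p^{\,t-1},
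\]
and likewise with $a_r$ and $b_r$ exchanged. For $u<t$, regard the summands as vectors. Their expected squared lengths add up to at most $v\bar p^{\,u}$. In both cases each summand has norm at most $\bar p^{\,t/2}\leq Ck$.

The matrix Bernstein inequality (Tropp 2012) bounds the probability of a deviation $\lambda$ by the total dimension times $\exp\{-c\lambda^2/(\sigma^2+R\lambda)\}$. Here $\sigma^2\leq Cvk$ is the variance bound above and $R\leq Ck$ bounds the summands. Take $\lambda=L^2(\sqrt{vk}+k)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:round}]
Let $|\mu|\leq1$ and $\tau\geq1$. We first couple two $N(0,\tau^2)$ variables $G$ and $G'$ so that $G'-G+\mu\in\{-1,1\}$ except with probability $Ce^{-c\tau^2}$. Let $\varphi$ be their density, and put
\[
h(x)=2\sum_{i\geq0}\varphi'(-|x|-1-2i)\geq0 .
\]
By telescoping, $\frac12\int_{x-1}^{x+1}h$ equals $\varphi(x)$ for $|x|\geq1$. For $|x|<1$ it equals
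\[
\varphi(x)+\sum_{i\in\mathbb Z}\varphi(1+2i)-\sum_{i\in\mathbb Z}\varphi(x+2i)=\varphi(x)+O(e^{-c\tau^2}),
\]
by Poisson summation. So the Gaussian law is within $Ce^{-c\tau^2}$ in total variation of the law of $G_0+U$, where $U$ is uniform on $[-1,1]$ and independent of $G_0$. With $b=-\mathrm{sign}(U-\mu)$, the variable $U+b-\mu$ is again uniform on $[-1,1]$. Couple each of $G_0+U$ and $G_0+U+b-\mu$ optimally with an exact Gaussian.

Now take vectors $u_e$ with $\|u_e\|\leq2$ and numbers $\mu_e\in[-1,1]$. Start with $\omega_0\sim N(0,L^2I)$. For each $e$ in turn, apply the coupling to the coordinate $u_e'\omega_{e-1}/\|u_e\|^2$ and leave the orthogonal part unchanged. This gives $\omega_e=\omega_{e-1}+(b_e-\mu_e)u_e$, with the same law as $\omega_0$. By (D2),
\[
\sum_e(b_e-\mu_e)u_e=\omega_n-\omega_0\prec4L^2,
\]
and w.o.p. all $b_e=\pm1$.

Finally, write each $\pi_e$ that is not an indicator as $\bar\pi_e+\mu_e\delta_e$, where $\bar\pi_e\pm\delta_e$ are probability vectors with smaller supports. Let $u_e$ consist of $\delta_e$, placed in coordinates reserved for $e$, and of $m^{-1/2}\sum_o\delta_e(o)\psi_e(o)$. Replace $\mu_e$ by $b_e$. Repeat until all vectors are indicators, stopping early if some $b_e\neq\pm1$. There are boundedly many rounds, so (D1) and (D2) give the result.
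\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:compare}]
The function $\|F\|^\rho$ is convex in each $\eta_i$. Replace $\eta_p,\ldots,\eta_1$ in turn by $\sqrt K\xi_i$, where the blocks $\xi_{ei}$ are independent standard Gaussians in the zero-sum subspaces. This does not decrease the expectation.

Condition on all the lengths $\|\xi_{ei}\|$, and put $\lambda=1+C\sqrt K\max\|\xi_{ei}\|$. The vectors $\sqrt K\xi_{ei}/\lambda$ are independent and centered, and lie in the simplices spanned by the values of the $\eta^\circ_{ei}$. A centered random point of such a simplex is the conditional mean of a uniform vertex, as one sees by sampling its barycentric coordinates. By Jensen's inequality, we may replace $\sqrt K\xi$ by $\lambda\eta^\circ$.

The same argument gives $\E\|F(s\eta^\circ)\|^\rho\leq\E\|F(\eta^\circ)\|^\rho$ for $0\leq s\leq1$. Since $F(s\eta^\circ)$ has degree at most $2t$ in $s$, Lagrange interpolation bounds its $L^\rho$ norm at $s=\lambda$ by $C\lambda^{2t}$ times that at $s=1$. The $L^\rho$ norm of $\lambda^{2t}$ is at most $(CKL^2)^t$.
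\end{proof}

\section*{REFERENCES}

\begin{description}
\item[] Alon, N., Goldreich, O. and Mansour, Y. (2003), ``Almost $k$-wise Independence versus $k$-wise Independence,'' \textit{Information Processing Letters}, 88, 107--110.
\item[] Austrin, P. and H\aa stad, J. (2011), ``Randomly Supported Independence and Resistance,'' \textit{SIAM Journal on Computing}, 40, 1--27.
\item[] Blum, M., Luby, M. and Rubinfeld, R. (1993), ``Self-Testing/Correcting with Applications to Numerical Problems,'' \textit{Journal of Computer and System Sciences}, 47, 549--595.
\item[] Colbourn, C. J., Stinson, D. R. and Veitch, S. (2018), ``Constructions of Optimal Orthogonal Arrays with Repeated Rows,'' arXiv:1812.05147.
\item[] Davis, D. (2026), ``Counting Partial Hadamard Matrices in the Cubic Regime,'' arXiv:2603.30013.
\item[] de Launey, W. and Levin, D. A. (2010), ``A Fourier-Analytic Approach to Counting Partial Hadamard Matrices,'' \textit{Cryptography and Communications}, 2, 307--334.
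\item[] Delsarte, P. (1973), ``An Algebraic Approach to the Association Schemes of Coding Theory,'' \textit{Philips Research Reports Supplements}, 10.
\item[] Healy, M. J. R. and Westmacott, M. H. (1956), ``Missing Values in Experiments Analysed on Automatic Computers,'' \textit{Applied Statistics}, 5, 203--206.
\item[] Hedayat, A. S., Sloane, N. J. A. and Stufken, J. (1999), \textit{Orthogonal Arrays: Theory and Applications}, New York: Springer.
\item[] Keevash, P. (2014), ``The Existence of Designs,'' arXiv:1401.3665.
\item[] Kuperberg, G., Lovett, S. and Peled, R. (2017), ``Probabilistic Existence of Regular Combinatorial Structures,'' \textit{Geometric and Functional Analysis}, 27, 919--972.
\item[] Kwapie\'n, S. and Woyczy\'nski, W. A. (1992), \textit{Random Series and Stochastic Integrals: Single and Multiple}, Boston: Birkh\"auser.
\item[] Lata\l a, R. (1997), ``Estimation of Moments of Sums of Independent Real Random Variables,'' \textit{The Annals of Probability}, 25, 1502--1513.
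\item[] Liu, Y. P., Sah, A. and Sawhney, M. (2022), ``A Gaussian Fixed Point Random Walk,'' \textit{Innovations in Theoretical Computer Science}.
\item[] Mingo, J. A. and Speicher, R. (2012), ``Sharp Bounds for Sums Associated to Graphs of Matrices,'' \textit{Journal of Functional Analysis}, 262, 2272--2288.
\item[] O'Donnell, R. (2014), \textit{Analysis of Boolean Functions}, Cambridge: Cambridge University Press.
\item[] O'Donnell, R. and Zhao, Y. (2018), ``On Closeness to $k$-wise Uniformity,'' \textit{Proceedings of APPROX/RANDOM}.
\item[] Peccati, G. and Taqqu, M. S. (2011), \textit{Wiener Chaos: Moments, Cumulants and Diagrams}, Milan: Springer.
\item[] Pisier, G. (1989), \textit{The Volume of Convex Bodies and Banach Space Geometry}, Cambridge: Cambridge University Press.
\item[] Ray-Chaudhuri, D. K. and Singhi, N. M. (1988), ``On Existence and Number of Orthogonal Arrays,'' \textit{Journal of Combinatorial Theory, Ser. A}, 47, 28--36.
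\item[] Tropp, J. A. (2012), ``User-Friendly Tail Bounds for Sums of Random Matrices,'' \textit{Foundations of Computational Mathematics}, 12, 389--434.
\item[] Xiong, S., Dai, B. and Qian, P. Z. G. (2011), ``OEM for Least Squares Problems,'' arXiv:1108.0185.
\item[] Xu, H. and Wu, C. F. J. (2001), ``Generalized Minimum Aberration for Asymmetrical Fractional Factorial Designs,'' \textit{The Annals of Statistics}, 29, 1066--1077.
\end{description}

\end{document}
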